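\documentclass[a4paper,twoside,11pt]{article}
\usepackage{amsfonts, amssymb, amsmath, amsthm, mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\vb}{\vspace{3mm}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\TV}{{\rm TV}}
\newcommand{\ul}{\underline}
\renewcommand{\baselinestretch}{1.1}

\title{Resource pooling in large multipath networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study the equilibrium of coordinated multipath routing when the
number $N$ of resources is large. Routes have length one, capacities are
equal, and flows arrive as Poisson processes and have exponential sizes with
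a common mean. We first treat networks of bounded degree whose traffic can be
split so that every route carries a share bounded away from zero and no
utilization exceeds $1-\epsilon$. Without peak rates, the mean number of flows
per resource is $O(1/(N\epsilon)+\epsilon^{-1/2})$ in every connected network
of this kind, uniformly in $N$ and $\epsilon$. On expanders and on grids of
dimension at least three it is $O(1/(N\epsilon)+\log(2/\epsilon))$, which is
sharp when all utilizations equal $1-\epsilon$. We then solve the symmetric
circle network with $r\ge2$ routes per flow, unit peak rate and capacity $C$,
in the limit $C\to\infty$, $N/C\to\infty$ with $r$ and the spare capacity
$\beta$ per resource fixed. The probability of congestion has a non-trivial
limit, and congested clusters have size of order $(r-1)^2C$. We find the joint
limit law of a flow's rate and the size of its cluster. As $\beta\to0$ the
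limiting backlog grows like $\beta^{-1/3}$, with an explicit constant.
\end{abstract}

\section{Introduction}

The case for multipath routing rests on {\it resource pooling}. If each flow
may spread its traffic over a few resources, and these sets overlap, then the
network should act like one large resource. In a large network, however,
excess demand has to be passed along a long chain of flows before it reaches
idle capacity. We ask how much pooling survives, over what distances it
operates, and how this depends on the number of routes per flow.

We use the flow-level model of Key and Massouli\'e \cite{KM}, in the form
studied by Lilienthal and Mandjes \cite{LM}. The latter show that, for routes
of length one, the rate allocation divides the network into {\it clusters}
with a common rate. Since the equilibrium distribution is not known, they
analyze congestion in a circle network through a Gaussian approximation around
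a completely pooled state. This amounts to letting the capacities grow before
the network does. Other asymptotic results for utility-maximizing allocations
also keep the network fixed, both in heavy traffic \cite{KKLW,WMSY} and for
large capacities with peak rates \cite{AM,RZ}. Large networks have been treated
with a fixed population of flows \cite{Hajek,KMT}, by comparison with highly
symmetric systems \cite{SV}, and under balanced fairness, a different
allocation that has a product-form equilibrium \cite{BCM}.

\vb

In this paper we work with the equilibrium of the Markov chain itself. We
consider elastic traffic with exponential sizes, routes of length one, and $N$
resources of equal capacity. Our first contribution is a bound that holds for
all $N$ and all loads $1-\epsilon$, under a bounded-degree and non-degeneracy
condition (Definition \ref{regular}). It reduces the dynamic problem to a
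static one: how much of a Gaussian demand fluctuation cannot be rerouted?
Without peak rates, single-path routing leads to about $1/\epsilon$ flows per
resource, and complete pooling to $1/(N\epsilon)$. We show that multipath
routing achieves the pooled order up to an additive term. This term is
$O(\epsilon^{-1/2})$ for {\it every} connected network,
$O(\log^{3/2}(2/\epsilon))$ for planar grids, and $O(\log(2/\epsilon))$ for
expanders and higher-dimensional grids. The last bound is sharp; we do not
claim this for the other two. We know of no earlier bounds of this kind for
the utility-maximizing allocation on sparse networks.

Our second contribution is an exact solution of the large symmetric circle
network with $r\ge2$ routes per flow, unit peak rate, and capacity $C$, where
$N\gg C\gg1$. A resource on its own needs spare capacity of order $\sqrt C$ to
keep the probability of congestion away from one \cite{HW}. On the circle, we
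show that the critical amount does not grow with $C$: the probability of
congestion tends to a function of $(r-1)\beta$, where $\beta$ is the spare
capacity per resource. The network is not completely pooled. It breaks into
clusters of order $(r-1)^2C$ resources, and we give the joint limit law of
rate and cluster size in terms of one Riccati equation. This law is not
Gaussian. For small $\beta$ the limiting backlog per resource is
asymptotically $5.83\ldots\times(r-1)^{-4/3}\beta^{-1/3}$.

The first result rests on a Lyapunov function that is averaged over random
background loads. For the second, we show that the chain is almost reversible
with respect to a measure of the kind introduced by Massouli\'e \cite{Mas},
using the entropy method that goes back to Holley \cite{Holley}. The rates on
the circle solve a total variation problem, and are therefore related to the
{\it taut string} \cite{MG}. The taut string of a Brownian path is studied in
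\cite{LS,Sch,LP}; here it appears under an exponential change of measure.

\vb

{\it Section 2} introduces the model. {\it Section 3} contains the bounds for
general networks, and {\it Section 4} the solution of the circle network. The
Gaussian and Brownian computations are collected in the appendix.

\section{Definitions and preliminaries}

\subsection{Rate allocation}

There is a set $J$ of $N$ resources, each of capacity $C$, and a finite set
$I$ of flow types. Type $i$ can use the resources in $J(i)\ne\emptyset$, and
every resource is available to some type. For $a\in\mathbb R^J$ we write
$\ul a_i=\min_{j\in J(i)}a_j$, and $|a|$ for the Euclidean norm.

It is convenient to describe the allocation through Hajek's balanced loads
\cite{Hajek}. Let $n\in\mathbb R_+^I$ give the numbers of flows, and let
$\xi\in\mathbb R^J$ be a background load. A {\it split} of $n$ consists of
numbers $n_{ij}\ge0$, $j\in J(i)$, with $\sum_jn_{ij}=n_i$. It produces the
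loads $m_j=\xi_j+\sum_in_{ij}$, and it is {\it balanced} if $n_{ij}>0$ implies
$m_j=\ul m_i$. A split that minimizes $\sum_jm_j^2$ is balanced. Conversely, a
balanced split minimizes $\sum_j\psi(m_j)$ for every convex $\psi$, because
$\sum_j\psi'(m_j)(m'_j-m_j)\ge0$ for the loads $m'$ of any other split. The
balanced loads $m(n,\xi)$ are thus unique, and continuous in $(n,\xi)$. We put
$m(n)=m(n,0)$.

Suppose each resource divides its capacity in proportion to a balanced split.
A flow of type $i$ then gets the rate
\[x_i(n)=C/\ul m_i(n).\]
This satisfies the optimality conditions in \cite[Section 2.1]{LM}, so it is
the coordinated multipath allocation for every common utility function that is
strictly concave, increasing and differentiable.

\subsection{Model at the flow-level}

Flows of type $i$ arrive as a Poisson process of rate $\lambda_i$, and have
exponential sizes with mean one. So $n_i$ increases at rate $\lambda_i$ and
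decreases at rate $\Lambda_i(n)$, where
\[\Lambda_i=n_i\min\{x_i,1\}\quad\mbox{with peak rates},\qquad
\Lambda_i=n_ix_i\quad\mbox{without peak rates}.\]
We denote the generator by $\mathscr L$ and the equilibrium distribution by
$\pi$. Expectations of functions of $n$ refer to $\pi$ unless stated
otherwise. We call $(m_j(n)-C)_+$ the {\it backlog} of resource $j$. With peak
rates we have $\sum_i\Lambda_i=\sum_j\min\{m_j,C\}$, and therefore
\begin{equation}\label{little}
\sum_i\E n_i=\sum_i\lambda_i+\sum_j\E(m_j-C)_+ .
\end{equation}

\begin{definition}\label{regular}
The network is \emph{$(r,\omega)$-regular with slack $\epsilon>0$} if
$|J(i)|\le r$ for all $i$, and the arrival rates have a split with
\[\lambda_{ij}\ge\omega C\quad\forall i\in I,\ j\in J(i),\qquad
\sum_i\lambda_{ij}\le(1-\epsilon)C\quad\forall j\in J.\]
\end{definition}
Here $\omega>0$, so each resource is available to at most $1/\omega$ types.
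The {\it resource graph} has vertex set $J$, and two resources are adjacent if
they lie in a common $J(i)$. We write $\partial S$ for the set of edges that
leave $S$. Throughout, $c$ is a positive constant whose value may change.

\section{Bounds for general networks}

In this section we bound the backlog in terms of a static quantity, and then
evaluate that quantity for several classes of networks.

\subsection{Statement of the bounds}

Define
\[T(a)=\sum_{i\in I}\Big(\max_{j\in J(i)}a_j-\ul a_i\Big),\qquad
\mathscr K=\{k\in\mathbb R^J:\langle k,a\rangle\le T(a)\ \ \forall a\}.\]
The set $\mathscr K$ is convex and symmetric. It consists of the imbalances
that can be removed when each type moves at most one unit of load. With $g$ a
standard Gaussian vector in $\mathbb R^J$, put
\[D(t)=\frac1N\,\E\,{\rm dist}(g,t\mathscr K)^2 .\]
One may think of $1/D$ as an effective pool size. Single-path routing has
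$D=1$, and $D\ge1/N$ always.

\begin{theorem}\label{general}
There are $c,\eta>0$, depending only on $r$ and $\omega$, with the following
property. For every $(r,\omega)$-regular network with slack $\epsilon$ and
$C\ge2$, with or without peak rates, the chain is positive recurrent and
\[\frac1N\sum_j\E(m_j-C)_+\le\frac c\epsilon\Big(D(\eta\sqrt C)+e^{-C/8}\Big).\]
\end{theorem}

We call the network a {\it $d$-dimensional grid} if its resource graph has a
spanning subgraph of the form $\{1,\ldots,N^{1/d}\}^d$. We call it an {\it
expander} with constant $h_0>0$ if $|\partial S|\ge h_0|S|$ whenever $|S|\le
N/2$. The next lemma is proved in the appendix.

\begin{lemma}\label{static}
The following hold for $t>0$, with $c$ depending only on $r$, $d$ and $h_0$.
\begin{enumerate}
\item If the resource graph is connected, then $D(t)\le c(t^{-2}+1/N)$. More
precisely, there is a random vector $z$ with $g-z\in t\mathscr K$, $\E z=0$,
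and $\E z_j^4\le c(t^{-2}+1/N)^2$ for all $j$.
\item For two-dimensional grids, $D(t)\le c(e^{-t^{4/3}/c}+1/N)$.
\item For grids of dimension $d\ge3$ and for expanders, $D(t)\le
c(e^{-t^2/c}+1/N)$.
\end{enumerate}
\end{lemma}

\begin{corollary}\label{delay}
Consider an $(r,\omega)$-regular network with slack $\epsilon$, without peak
rates. With $c$ depending only on $r,\omega,d,h_0$,
\[\frac1N\sum_i\E n_i\le\frac c{N\epsilon}+c\cdot
\left\{\begin{array}{ll}
\epsilon^{-1/2}&\mbox{if the resource graph is connected,}\\
\log^{3/2}(2/\epsilon)&\mbox{for two-dimensional grids,}\\
\log(2/\epsilon)&\mbox{for grids with $d\ge3$ and expanders.}
\end{array}\right.\]
If $\sum_i\lambda_i=(1-\epsilon)CN$, then the left-hand side is at least
$c^{-1}(1/(N\epsilon)+\log(2/\epsilon))$, whatever the resource graph.
\end{corollary}

\begin{proof}
Without peak rates, $\pi$ does not change if the capacities and arrival rates
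are multiplied by a common factor. So we are free to choose $C$. Since
$\sum_in_i\le NC+\sum_j(m_j-C)_+$, the upper bounds follow from Thm.\
\ref{general} and Lemma \ref{static}, with $C$ a large multiple of the
function of $\epsilon$ that is listed.

For the lower bound, the total number of flows dominates an M/M/1 queue with
load $1-\epsilon\ge\omega$. This gives the term $1/(N\epsilon)$. Next, let
$Y_j$ count the flows that can use $j$. Resource $j$ is idle if $Y_j=0$ and
fully used otherwise, so the average of $\PP(Y_j=0)$ over $j$ is $\epsilon$.
The count $Y_j$ increases at rate at most $rC/\omega$, and when positive it
decreases at rate at least $C$. Hence $\PP(Y_j\le y)\le(1+r/\omega)^y\,
\PP(Y_j=0)$. As $\sum_jY_j\le r\sum_in_i$, the logarithmic term follows.
\end{proof}

\subsection{A smoothed Lyapunov function}

Fix a level $M\ge C$, and let $\Phi(n,\xi)=\frac12\sum_j(m_j(n,\xi)-M)_+^2$.
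The second-order term in the drift of $\Phi(n,0)$ essentially counts the
clusters, and in some states there are many. We will see that after averaging
over $\xi$, the first-order term pays for most of it.

For a balanced split with loads $m=m(n,\xi)$ and any $a\in\mathbb R_+^J$,
expanding the square gives
\begin{multline}\label{dual}
\Phi(n,\xi)-\Big[\sum_in_i\ul a_i+\sum_j(\xi_j-M)a_j-\tfrac12|a|^2\Big]\\
=\tfrac12|a-(m-M)_+|^2+\sum_j(M-m_j)_+a_j+\sum_{i,j}n_{ij}(a_j-\ul a_i).
\end{multline}
So $\Phi$ is the maximum of the bracket over $a\ge0$, attained only at
$a=(m-M)_+$. In particular, $\Phi(n,\cdot)$ is the conjugate of a 1-strongly
convex function, and its gradient $(m-M)_+$ is 1-Lipschitz.

\begin{proposition}\label{drift}
In the setting of Thm.\ \ref{general}, there are $c,\eta>0$, depending only on
$r,\omega$, for which the following holds. Let $(\xi,\zeta)$ be a square
integrable pair, independent of $n$, such that the $\xi_j$ are independent
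$N(0,C)$ variables, $\E\zeta=0$, and $\xi-\zeta\in\eta C\mathscr K$. Put
$a^0=(m(n)-M)_+$ and $a=(m(n,\xi)-M)_+$. Then the chain is positive recurrent,
$\E\sum_ja^0_j\le\E\sum_ja_j$, and
\[\E\Big[\epsilon C\sum_ja_j+C\,T(a)+|a-a^0|^2\Big]\le
c\sum_j\E\big[\zeta_j^2;\,a_j\ne a_j^0\big]+cNCe^{-C/8}.\]
\end{proposition}

\begin{proof}
Fix $n$, and write $\EE$ for the expectation over $(\xi,\zeta)$ alone. Let
\[V(n)=\EE\Phi(n,\xi),\qquad X=\EE\langle\xi,a\rangle,\qquad
s(n)=\sum_j\EE[\zeta_j^2;\,a_j\ne a^0_j].\]

(i) {\it The effect of the background load.} Let $\Omega$ be the value of
(\ref{dual}) for background load zero, evaluated at the random vector $a$.
Since $a$ is optimal for background load $\xi$, we have
$\Omega\le\langle\xi,a-a^0\rangle$. Hence
\begin{equation}\label{gap}
\tfrac12\EE|a-a^0|^2\le\EE\Omega\le X.
\end{equation}
Using the assumptions on $\zeta$, and then (\ref{gap}),
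\[X\le\eta C\,\EE T(a)+\EE\langle\zeta,a-a^0\rangle\le\eta C\,\EE T(a)
+\sqrt{2Xs(n)}.\]
It follows that
\begin{equation}\label{X}
X\le2\eta C\,\EE T(a)+2s(n).
\end{equation}

(ii) {\it The first-order term.} Take a balanced split with loads $m=m(n)$, and
put $\Lambda_{ij}=n_{ij}\min\{1,C/m_j\}\le n_{ij}$. In both models
$\Lambda_i\ge\sum_j\Lambda_{ij}$, and
$\sum_i\Lambda_{ij}=\min\{m_j,C\}\ge C-(M-m_j)_+$. Therefore
\[\sum_i\Lambda_i\ul a_i\ge\sum_{i,j}\Lambda_{ij}a_j-\sum_{i,j}n_{ij}(a_j-\ul
a_i)\ge C\sum_ja_j-\Omega .\]
Definition \ref{regular} gives
$\sum_i\lambda_i\ul a_i\le(1-\epsilon)C\sum_ja_j-\omega C\,T(a)$. Thus
\begin{equation}\label{first}
\sum_i(\lambda_i-\Lambda_i)\ul a_i\le-\epsilon C\sum_ja_j-\omega C\,T(a)+\Omega.
\end{equation}

(iii) {\it The second-order term.} The representation of $\Phi$ as a maximum
shows that
\[\Phi(n+e_i,\xi)\le\min_{j\in J(i)}\Phi(n,\xi+e_j),\qquad
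\Phi(n-e_i,\xi)=\max_{j\in J(i)}\Phi(n,\xi-e_j),\]
the latter for $n_i\ge1$. Let
$\delta_j=\Phi(n,\xi+e_j)+\Phi(n,\xi-e_j)-2\Phi(n,\xi)\ge0$. By convexity,
$\Phi(n,\xi\pm e_j)-\Phi(n,\xi)\le\pm a_j+\delta_j$. Since
$\lambda_i,\Lambda_i\le rC$, we obtain
\begin{equation}\label{gen}
\mathscr LV(n)\le\EE\sum_i(\lambda_i-\Lambda_i)\ul a_i
+\frac{2rC}\omega\sum_j\EE\delta_j .
\end{equation}
Write $\partial_j$ for the derivative in $\xi_j$. Then $0\le\partial_ja_j\le1$
and $\delta_j=\int_{-1}^1(1-|t|)\,\partial_ja_j(\xi+te_j)\,dt$. For $|t|\le1$,
the density of $\xi_j+t$ is at most $e$ times that of $\xi_j$ on $[-C,C]$, and
the mass outside this interval is at most $2e^{-C/8}$. Gaussian integration by
parts gives $C\sum_j\EE\partial_ja_j=X$. So
\begin{equation}\label{second}
\sum_j\EE\delta_j\le eX/C+2Ne^{-C/8}.
\end{equation}

(iv) Put $c_1=2+2er/\omega$ and $\eta=\omega/(4c_1)$. Combining
(\ref{gap})--(\ref{second}) yields
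\[\mathscr LV(n)\le-\EE\Big[\epsilon C\sum_ja_j+\frac{\omega C}2T(a)
+\frac12|a-a^0|^2\Big]+2c_1s(n)+\frac{4r}\omega NCe^{-C/8}.\]
The sum $\sum_ja_j$ is the minimum of $\sum_j(m_j-M)_+$ over all splits, so it
is convex in $\xi$. By Jensen's inequality $\EE\sum_ja_j\ge\sum_ja^0_j$, which
tends to infinity with $|n|$. Since $V\ge0$ and $s$ is bounded, the
Foster--Lyapunov criterion gives positive recurrence and the stated bound.
\end{proof}

\begin{proof}[Proof of Thm.\ \ref{general}]
Let $\xi-\zeta$ be the projection of $\xi$ on $\eta C\mathscr K$. Then
$\E\zeta=0$ by symmetry, and $\E|\zeta|^2=NC\,D(\eta\sqrt C)$. Apply Prop.\
\ref{drift} with $M=C$.
\end{proof}

\section{Symmetric circle network: exact asymptotics}

From now on $I=J=\mathbb Z/N\mathbb Z$ and $J(i)=\{i,\ldots,i+r-1\}$, peak
rates are imposed, and $\lambda_i=\lambda=C-\beta$. We fix $r\ge2$ and
$\beta>0$, and let
\begin{equation}\label{regime}
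C\to\infty,\qquad N/C\to\infty .
\end{equation}
We abbreviate $h=r-1$ and $b=h\beta$. Constants may depend on $r$ and $\beta$.

\subsection{The limit law}

Put $v_i=(\ul m_i(n)-C)_+$, so that a flow of type $i$ transmits at rate
$C/(C+v_i)$. Type $i$ is {\it congested} if $v_i>0$. In that case let $\ell_i$
be the number of types in the longest arc around $i$ on which $v$ is constant.
This is the size of the cluster of $i$, if adjacent clusters with the same rate
are counted as one. If $v_i=0$ we set $\ell_i=0$. We regard $(v_i,\ell_i)$ as a
point of $\mathscr S=\{(0,0)\}\cup(0,\infty)^2$, with the origin taken to be an
isolated point.

To describe the limit, write $k=\sqrt{2u}$ for $u>0$, and define
\[q_\pm(\ell)=\pi^2\sum_{j\ge1}(\pm1)^{j+1}j^2e^{-j^2\pi^2\ell/2},\qquad
Q_\pm(u)=\int_0^\infty\ell\,q_\pm(\ell)e^{-u\ell}\,d\ell .\]
The partial fraction expansions of $\coth$ and $1/\sinh$ give
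\[Q_+(u)=\frac d{du}(k\coth k),\qquad Q_-(u)=-\frac d{du}\Big(\frac k{\sinh
k}\Big).\]
Let $A$ be the solution of the Riccati equation
\begin{equation}\label{riccati}
bA'=A-2Q_+A-Q_-(1+A^2),\qquad A(\infty)=0,
\end{equation}
continued to the left as long as it is finite. Let $\theta\ge b^2/2$ solve
\begin{equation}\label{root}
A(\theta)=H(\theta),\qquad\mbox{where}\quad H(u)=\cosh k-b\,\frac{\sinh k}k .
\end{equation}
We will see that $A$ and $\theta$ exist and are unique.

\begin{theorem}\label{circle}
Fix $r\ge2$ and $\beta>0$. Under (\ref{regime}), in equilibrium,
\[\Big((r-1)v_i,\ \frac{\ell_i}{(r-1)^2C}\Big)\to(Y,L)\]
in distribution on $\mathscr S$. The law of $(Y,L)$ depends only on
$b=(r-1)\beta$. With $k=\sqrt{2\theta}$, its atom is
\begin{equation}\label{atom}
\PP(Y=0)=b-b^2\,\frac{k\coth k-1}{k^2}\in(0,1).
\end{equation}
With $u=\theta+by$, its density at $(y,\ell)\in(0,\infty)^2$ is
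\begin{equation}\label{density}
\frac{bk}{\sinh k}\,\Gamma(y)\,\ell^2e^{-u\ell}
\Big[q_-(\ell)\big(1+A(u)^2\big)+2q_+(\ell)A(u)\Big],
\end{equation}
where still $k=\sqrt{2\theta}$, and
$\Gamma(y)=\exp\big(-\int_0^y(1-2Q_+-2Q_-A)(\theta+bx)\,dx\big)$. Moreover,
$\gamma(b):=\E Y$ is finite, the mean backlog per resource tends to
$\gamma(b)/(r-1)$, and the mean transfer time is
\[1+\frac{\gamma(b)+o(1)}{(r-1)C}.\]
\end{theorem}

So in the limit, going from two routes to three changes the probability of
congestion exactly as doubling the spare capacity does. The next theorem
describes the limit law when congestion is heavy.

\begin{theorem}\label{airy}
Let $\kappa=1.1996\ldots$ solve $\kappa\tanh\kappa=1$, and let
$-a_1=-2.338\ldots$ be the largest zero of the Airy function.
\begin{enumerate}
\item As $b\to0$, we have $\PP(Y=0)\sim b$ and
\[\gamma(b)\sim\tfrac23\,a_1(4\cosh\kappa)^{2/3}\,b^{-1/3}.\]
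\item For fixed $b$, conditionally on $Y=y$, we have $L\sqrt{2by}\to1$ in
probability as $y\to\infty$.
\end{enumerate}
\end{theorem}

To prove Thm.\ \ref{circle} we look at a block of types
\[B=\{1,\ldots,i_*\},\qquad i_*=\lfloor Kh^2C\rfloor,\]
with $K$ large but fixed. We compare $\pi$ on $B$ with a tilted Poisson law,
and compute the Brownian limit of the latter.

\subsection{A variational description of the rates}

For $y\in\mathbb R_+^I$ let $\TV(y)=\sum_i|y_i-y_{i-1}|$ and
\[F(n,y)=\sum_i\big(n_i\log(1+y_i/C)-y_i\big)-\frac h2\,\TV(y).\]
Let $G(n)$ be the maximum of $F(n,\cdot)$. Let $G_B$ and $G_{B^c}$ be the
maxima over those $y$ that vanish outside $B$ and outside $B^c$, respectively,
and let $v^B$ attain $G_B$. In each of these concave problems, a maximizer $y$
comes with numbers $s_i\in[-\frac12,\frac12]$ such that $s_i=\frac12{\rm
sgn}(y_i-y_{i-1})$ whenever $y_i\ne y_{i-1}$, and, at each free coordinate,
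\begin{equation}\label{kkt}
\frac{n_i}{C+y_i}\le1+h(s_i-s_{i+1}),\quad\mbox{with equality if $y_i>0$.}
\end{equation}

\begin{lemma}\label{var}
1.~The vector $v$ attains $G(n)$.

2.~The difference $\Delta=G-G_B-G_{B^c}$ satisfies $0\le\Delta\le
h(v_1+v_{i_*})$.

3.~Suppose that $n_i>0$ on $B$. Then $v^B\le v$ and $G_B\le\frac
r{2C}\sum_{i\in B}v_i^2$. If $v^B_i<v^B_{i-1}$ and $v^B_{i'}>v^B_{i'-1}$ with
$i<i'$ in $B$, then $v=v^B$ on $\{i,\ldots,i'-1\}$.
\end{lemma}

\begin{proof}
1.~An arc of $p$ types has access to at most $p+h$ resources. Integrating over
the level sets of $y$ gives
\[\sum_i\Lambda_iy_i/C\le\sum_iy_i+\tfrac h2\TV(y).\]
For $y=v$ equality holds. Indeed, for $q\ge0$ the types with $v_i>q$ are those
with $J(i)\subseteq J_q:=\{j:m_j>C+q\}$, and they use up the capacity of $J_q$.
Unless $J_q=J$, each maximal arc of $J_q$ has $p+h$ resources and contains the
sets $J(i)$ of exactly $p\ge1$ types. Since $\Lambda_i/C=n_i/(C+v_i)$,
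concavity of the logarithm now gives $F(n,y)\le F(n,v)$.

2.~For the lower bound, add the two maximizers. For the upper bound, use $v1_B$
and $v1_{B^c}$ as competitors.

3.~Suppose $S$ is a maximal arc on which $v^B>v$. At its left end $s^B\ge s$,
and at its right end $s^B\le s$. Summing (\ref{kkt}) gives
$\sum_Sn_i/(C+v^B_i)\ge\sum_Sn_i/(C+v_i)$, which is impossible. With the roles
reversed, the same argument applies to a maximal arc of $\{i,\ldots,i'-1\}$ on
which $v>v^B$, because $s^B_i=-\frac12$ and $s^B_{i'}=\frac12$. Finally,
multiply (\ref{kkt}) by $y_i=v_i^B$ and sum. This gives
$G_B=\sum_in_i[\log(1+y_i/C)-y_i/(C+y_i)]$. Now use $n_i\le r(C+y_i)$ and
$(C+y)\log(1+y/C)-y\le y^2/(2C)$.
\end{proof}

\subsection{Approximate reversibility}

Since $\Lambda_i\le n_i$, the chain dominates a family of independent
M/M/$\infty$ queues. So in equilibrium we can arrange that
\begin{equation}\label{poisson}
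n_i\ge n_i^\infty,\quad\mbox{with the $n^\infty_i$ independent
Poisson($\lambda$) variables.}
\end{equation}
The results of Section 3 supply the remaining estimates.

\begin{lemma}\label{tight}
Under (\ref{regime}) the following hold.

1.~The backlog $(m_j-C)_+$, and hence $v_j$, is uniformly integrable.

2.~For fixed $K$, the variable $G_B$ is tight.

3.~For $n_i\ge1$ put $d_i(n)=v_i(n)-v_i(n-e_i)$, and otherwise $d_i(n)=0$. Then
$0\le d_i\le1$ and $\E d_i^2\to0$.
\end{lemma}

\begin{proof}
For $C\ge2\beta$ the circle is $(r,1/(2r))$-regular with $\epsilon C=\beta$. We
use Prop.\ \ref{drift} with $\xi=\sqrt Cg$ and $\zeta=\sqrt Cz$, where $z$ is
given by Lemma \ref{static}.1 for $t=\eta\sqrt C$. Then $\E\zeta_j^4\le c$. For
$M=C$, rotation invariance yields
\begin{equation}\label{apriori}
\E a^0_j\le\E a_j\le c,\qquad\E|a_{j+1}-a_j|\le c/C,\qquad\E(a_j-a^0_j)^2\le c.
\end{equation}

1.~For $M=C+x$, the event $a_j\ne a^0_j$ has probability at most $c/x$, by the
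first bound in (\ref{apriori}). Prop.\ \ref{drift} and the Cauchy--Schwarz
inequality give $\E(m_j-C-x)_+\le cx^{-1/2}+o(1)$.

2.~By (\ref{apriori}), $\max_Ba_j$ is tight, and then so is
$C^{-1}\sum_B(a^0_j)^2$. We have $v_j\le a^0_j$, and by (\ref{poisson}) all
$n_i$ with $i\in B$ are positive with probability tending to one. Apply Lemma
\ref{var}.3.

3.~Let $0\le t<1$, and suppose that $v_i(n-te_i)>0$. Sum (\ref{kkt}) over the
maximal arc $S\ni i$ on which $v(n-te_i)$ is constant. This gives
\[C+v_i(n-te_i)=\frac1p\Big(\sum_{l\in S}n_l-t\Big),\qquad
p\in\{|S|-h,|S|,|S|+h\},\quad p\ge1.\]
The continuous function $t\mapsto v_i(n-te_i)$ is therefore piecewise affine,
with slopes $0$ or $-1/p$. So $0\le d_i\le1$. If $d_i>1/R$, there are $p\le R$
and an arc $S\ni i$ with $|S|\le R+h$ and $|\sum_Sn_l-pC|\le Rv_i(n)+1$. By
(\ref{little}), (\ref{poisson}) and (\ref{apriori}), $\sum_Sn_l$ differs from a
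Poisson variable of mean $|S|\lambda$ by a tight amount. Also $v_i$ is tight,
and the Poisson point probabilities are $O(C^{-1/2})$. Hence $\PP(d_i>1/R)\to0$
for each $R$.
\end{proof}

Now put $\hat\pi(n)=e^{G(n)}\prod_i\lambda^{n_i}/n_i!$ and $f=\pi/\hat\pi$. The
next lemma says that $f$ is locally almost constant.

\begin{lemma}\label{fisher}
For each $i$, \ $\lambda\sum_n\hat\pi(n)\big(\sqrt{f(n+e_i)}-\sqrt{f(n)}\big)^2=o(1/C)$.
\end{lemma}

\begin{proof}
By Lemma \ref{var}.1, $G$ is convex in $n$, with subgradient $\log(1+v_i/C)$.
So for $n_i\ge1$,
\[\varrho:=\log(1+v_i(n)/C)-G(n)+G(n-e_i)\in[0,d_i(n)/C].\]
For the edge from $n-e_i$ to $n$ define $p^+=\lambda\pi(n-e_i)$,
$p^-=\pi(n)\Lambda_i(n)$ and $p=p^-e^\varrho$. Then
\[p^+=\lambda\hat\pi(n-e_i)f(n-e_i),\qquad p=\lambda\hat\pi(n-e_i)f(n).\]
Thus $t=\log(p/p^+)$ is the increment of $\log f$ along the edge. Let $\tau$ be
the increment of $\log f$ truncated at $\pm R$; it lies between $0$ and $t$.
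Stationarity gives $\sum(p^+-p^-)\tau=0$, where the sum runs over all edges.
Hence
\[\sum p\,(1-e^{-t})\tau=\sum(p-p^-)\tau\le\sum p\,\varrho\,\tau_+ .\]
For $C\ge4$ we have $\varrho\tau_+\le\frac12(1-e^{-t})\tau+4\varrho^2$, because
either $1-e^{-t}\ge2\varrho$ or $t\le4\varrho$. Rearranging and letting
$R\to\infty$,
\[4\sum\big(\sqrt p-\sqrt{p^+}\big)^2\le\sum(p-p^+)\log\frac p{p^+}\le8\sum
p\,\varrho^2 .\]
Finally $p\le2rC\pi(n)$. By rotation invariance, the expression in the lemma is
at most $4r\,\E d_i^2/C$.
\end{proof}

\subsection{The Brownian limit}

Let $U_t=W_t-bt$ on $[0,K]$, with $W$ a standard Brownian motion. For $y\ge0$
of bounded variation on $[0,K]$, extended by zero, put
\[\mathsf F(y)=\int y\,dU-\frac12\int y^2\,dt-\frac12\TV(y),\]
where the first integral is defined by parts. For a step function, a maximal
interval of constancy is a {\it plateau} if the height is positive, and a {\it
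gap} otherwise. A maximal run of plateaus is an {\it excursion}. The next two
lemmas are proved in the appendix.

\begin{lemma}\label{limit}
Almost surely $\mathsf F$ has a unique maximizer $\mathsf y$. It has finitely
many jumps, is constant between them, and vanishes near $0$ and $K$. Also
$\mathsf G:=\mathsf F(\mathsf y)=\frac12\int\mathsf y^2dt$. Let $\mathsf l(t)$
be the length of the plateau containing $t$, or $0$ in a gap, and define
$\ell^B_i$ from $v^B$ as $\ell_i$ was defined from $v$.

Independent Poisson$(\lambda)$ variables $n_i$, $i\in B$, can be coupled with
$U$ so that almost surely $G_B\to\mathsf G$ and, for every $t\in(0,K)$ that is
not a jump time,
\[\big(hv_i^B,\ \ell_i^B/(h^2C)\big)\to(\mathsf y(t),\mathsf l(t))\quad\mbox{in
$\mathscr S$, where $i=\lceil th^2C\rceil$.}\]
\end{lemma}

\begin{lemma}\label{product}
Under the measure $e^{\mathsf G}d\PP$, on the event $\mathsf y\ne0$, the jump
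times and plateau heights of $\mathsf y$ have a density. It is the product of
the following factors, none of which depends on $K$.
\begin{itemize}
\item A plateau of length $\ell$ and height $y$, between jumps of signs $\sigma$
and $\sigma'$, contributes
\[\ell\,q_{\sigma\sigma'}(\ell)\exp\big(-(y+b)(\sigma-\sigma')/2-(b^2/2+by)\ell\big).\]
\item A gap of length $\ell$ between two excursions contributes $w(\ell)$, where
\[\int_0^\infty e^{-(u-b^2/2)\ell}w(\ell)\,d\ell=e^b/H(u)\qquad(u\ge b^2/2).\]
\item The first and last gaps each contribute an integrable function of their
length.
\end{itemize}
\end{lemma}

Fix $\delta>0$ and a continuous $\varphi:\mathscr S\to[0,1]$. The {\it core} of
a step function is the interval from its first downward jump to its last upward
jump. Let $E_K$ be the event that the core of $\mathsf y$ is shorter than
$(1-\delta)K$, or that $K^{-1}\int_0^K\varphi(\mathsf y,\mathsf l)\,dt$ differs
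from $\E\varphi(Y,L)$ by more than $\delta$. Put $Z_K=\E e^{\mathsf G}$.

\begin{lemma}\label{renewal}
Equations (\ref{riccati}) and (\ref{root}) have unique solutions, and
(\ref{atom}) and (\ref{density}) define a probability law. There is a sequence
$K\to\infty$ along which $Z_K<\infty$ and $\E[e^{\mathsf G};E_K]/Z_K\to0$. The
function $\vartheta(b)=\theta-b^2/2$ is convex, and $\vartheta'=-\gamma$.
\end{lemma}

\begin{proof}
(i) {\it Excursions.} Multiply the density in Lemma \ref{product} by
$e^{-(u-b^2/2)K}$ and integrate over $K$, so that all lengths vary freely. Over
one excursion, the terms $(y+b)(\sigma-\sigma')/2$ add up to $b+\TV/2$. So an
excursion has total mass $e^{-b}A(u)$, where for now $A(u)\in(0,\infty]$ denotes
the integral of
\[e^{-\TV/2}\prod_{\rm plateaus}\ell\,q_{\sigma\sigma'}(\ell)e^{-(u+by)\ell}\]
over all excursions. On each side of the lowest plateau there is either nothing
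or one excursion above the height of that plateau. Therefore $A$ is the minimal
non-negative solution of
\begin{equation}\label{integral}
A(u)=\int_0^\infty e^{-y}\big[Q_-+2Q_+A+Q_-A^2\big](u+by)\,dy .
\end{equation}
With $x=k/2$, the increasing function
\begin{equation}\label{Sigma}
\Sigma(u):=1-2Q_+-2Q_-=\tanh x\,(\tanh x-1/x)
\end{equation}
vanishes at $\theta_0=2\kappa^2$. Iterating (\ref{integral}) from zero shows that
$A\le1$ on $[\theta_0,\infty)$, and then that $A(\infty)=0$. Differentiation
gives (\ref{riccati}). The difference $D$ of two solutions of (\ref{riccati})
satisfies $bD'=(1+o(1))D$ at infinity, so it vanishes. The continuation of the
solution to the left is positive and solves (\ref{integral}). By minimality $A$
is finite wherever this continuation is, and so the two agree. Thus $A$ is
decreasing, and continuous as a map into $(0,\infty]$.

The event $\mathsf y=0$ requires that $U$ never rises by more than one, so its
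probability is exponentially small in $K$. Up to this integrable term,
$\int e^{-(u-b^2/2)K}Z_K\,dK$ is a finite multiple of
$\sum_{p\ge1}(A(u)/H(u))^p$. As $Z_K\ge1$, we must have $A\ge H$ at $u=b^2/2$.
By Lemma \ref{product}, $H$ is positive and increasing from there on. So
(\ref{root}) has exactly one solution.

(ii) {\it Renewal structure.} Take $u=\theta$. The masses of an excursion and of
an inner gap now have product one. Our measure is therefore a constant times
the sum, over $p\ge1$, of the law of a concatenation of independent pieces: $p$
excursions, $p-1$ inner gaps, and two outer gaps. The mean lengths of an
excursion and of an inner gap are $-A'/H$ and $H'/H$.

Put $\varsigma=\sinh k/k$. Then $(\cosh k)'=\varsigma$ and
$k^2\varsigma'=\cosh k-\varsigma$, while $Q_-=\varsigma'/\varsigma^2$ and
$Q_+=1-Q_-\cosh k$. So (\ref{riccati}) reads
$bA'=-A+Q_-(\sinh^2k-(A-\cosh k)^2)$. Substituting $A=\cosh k-b\varsigma$ gives
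\begin{equation}\label{norm}
H'(\theta)-A'(\theta)=\varsigma/b .
\end{equation}
The long-run fraction of length in gaps is thus $bH'/\varsigma$, which is
(\ref{atom}).

To find the fraction in plateaus with height in $dy$ and length in $d\ell$, mark
such a plateau and apply the decomposition behind (\ref{integral}) repeatedly.
Each step in which the lowest plateau has a height $x<y$ contributes
$2(Q_++Q_-A)(\theta+bx)\,dx$, and the exponentials multiply to $e^{-y}$. Summing
over the number of steps gives $\Gamma(y)$. The marked plateau, weighted by its
length and taken together with the excursions above it on either side,
contributes $\ell^2e^{-u\ell}[q_-(1+A^2)+2q_+A]$ with $u=\theta+by$. Dividing by
(\ref{norm}) we obtain (\ref{density}).

By the law of large numbers, the probability that the concatenation with $p$
excursions lies in $E_K$, with $K$ its total length, tends to zero as
$p\to\infty$. The elementary renewal theorem then gives, as $R\to\infty$,
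\[\int_0^Re^{-\vartheta K}Z_K\,dK\sim cR,\qquad
\int_0^Re^{-\vartheta K}\E[e^{\mathsf G};E_K]\,dK=o(R).\]
This provides the required sequence.

(iii) {\it Dependence on $b$.} For fixed $W$, $\mathsf G$ is convex in $b$. By
H\"older's inequality, the abscissa of convergence $\vartheta$ of
$\int e^{-zK}Z_K\,dK$ is convex too. As a function of $(u,b)$, $A$ is a joint
Laplace transform of length and area. It is finite slightly to the left of
$(\theta,b)$ and at $(\theta_0,b/2)$, so by convexity it is finite and smooth
near $(\theta,b)$. By (ii), $\gamma=-\partial_bA/(H'-A')$. Differentiating
(\ref{root}) and using (\ref{norm}), we find
$d\theta/db=(\partial_bA+\varsigma)/(H'-A')=b-\gamma$.
\end{proof}

\subsection{Convergence of the equilibrium distribution}

\begin{proof}[Proof of Thm.\ \ref{circle}]
Let $P$ be the product Poisson($\lambda$) law on $B$, and $\nu$ the marginal of
$\pi$ on $B^c$. Define $\phi>0$ by
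\[\pi=e^{G_B+\Delta}\phi^2\cdot(\nu\otimes P),\]
and let $\bar\phi$ be the $P$-average of $\phi$. When the coordinates outside
$B$ are fixed, $\phi^2$ is proportional to $f$. We use the Poincar\'e inequality
for the Poisson distribution, then $G_B+\Delta\ge0$, and then Lemma
\ref{fisher}. With norms in $L^2(\nu\otimes P)$, this gives
\[\|\phi-\bar\phi\|^2\le\lambda\sum_{i\in B}\|\phi(\cdot+e_i)-\phi\|^2\le
|B|\cdot o(1/C)=o(1).\]
Hence, for fixed $R,M,M'$ and any event $E$ that depends only on the block,
\begin{align*}
\pi(E,\ G_B\le M,\ \Delta\le R)&\le2e^R\|\bar\phi\|^2\,\E_P[e^{G_B};E,\,G_B\le M]+o(1),\\
1&\ge\tfrac12\|\bar\phi\|^2\,\E_P\,e^{\min\{G_B,M'\}}-o(1).
\end{align*}

Let $E$ be the analogue of $E_K$ for $(hv^B_i,\ell^B_i/(h^2C))_{i\in B}$, with
$2\delta$ in place of $\delta$. In the coupling of Lemma \ref{limit} we have
$\limsup1_E\le1_{E_K}$. Let $C\to\infty$ and then $M,M'\to\infty$. Since $G_B$
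is tight, and $\E\Delta\le c$ by Lemma \ref{var}.2, we obtain
\[\limsup\pi(E)\le\frac cR+4e^R\,\frac{\E[e^{\mathsf G};E_K]}{Z_K},\]
with $c$ independent of $K$. By Lemma \ref{renewal} we can make this smaller
than $\delta$, choosing first $R$ and then $K$.

With probability tending to one, $n_i>0$ on $B$. Lemma \ref{var}.3 then shows
that $v=v^B$ on the core of $v^B$. As $v\ge v^B$, the vector $v$ also jumps at
both ends of the core, so $\ell_i=\ell_i^B$ there as well. Outside $E$, the
average of $\varphi(hv_i,\ell_i/(h^2C))$ over $B$ is thus within $4\delta+o(1)$
of $\E\varphi(Y,L)$. All terms of this average have the same law, and $\delta$
is arbitrary. This proves convergence in distribution.

It follows that $\PP(v_i\ne v_{i+1})\le2\,\E[1/\ell_i;v_i>0]\to0$. The backlog
of resource $j$ is the maximum of $v_i$ over the $r$ types that can use $j$, so
it equals $v_j$ with probability tending to one. By Lemma \ref{tight}.1 its mean
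tends to $\gamma(b)/h$. The formula for the transfer time follows from
(\ref{little}) and Little's law.
\end{proof}

\subsection{State of the network under heavy congestion}

\begin{proof}[Proof of Thm.\ \ref{airy}]
1.~Equation (\ref{riccati}) can be written as $bA'=\Sigma A-Q_-(A-1)^2$. From
(\ref{Sigma}) and $Q_+=1-Q_-\cosh k$ we find
\[\Sigma'(\theta_0)=\frac1{4\kappa^2},\qquad Q_0:=Q_-(\theta_0)=\frac1{4\sinh^2\kappa},
\qquad\mu^3:=Q_0\Sigma'(\theta_0)=\frac1{(4\cosh\kappa)^2}.\]
Put $u=\theta_0+b^{2/3}x$ and $A=1+b^{1/3}\alpha(x)$. The equation becomes
\[\alpha'=b^{-2/3}\Sigma(u)(1+b^{1/3}\alpha)-Q_-(u)\alpha^2,\]
and as $b\to0$ the right-hand side tends to $\Sigma'(\theta_0)x-Q_0\alpha^2$,
locally uniformly. For $x\ge0$ we know that $\alpha\le0$. On bounded subsets of
$[0,\infty)$, $\alpha$ is also bounded below uniformly in small $b$: otherwise
the quadratic term would send it to $-\infty$ within unit distance to the right.
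Every limit point is therefore a non-positive solution of the limit equation on
$[0,\infty)$. Write it as $\psi'/(Q_0\psi)$ with $\psi>0$. Then $\psi$ is
non-increasing and $\psi''=\mu^3x\psi$, so $\psi$ is a multiple of ${\rm Ai}(\mu
x)$.

By continuous dependence, the convergence extends to all $x>x_1:=-a_1/\mu$, and
the limit tends to $+\infty$ as $x\downarrow x_1$. For $x<0$ we have
$\alpha'\le-Q_0\alpha^2$. Hence $A$ explodes at $x_1+o(1)$, while $A\to1$ at
each fixed $x>x_1$. In this range $H\to\cosh2\kappa>1$. We conclude that
\[\vartheta(b)=\theta_0-(a_1/\mu+o(1))\,b^{2/3}.\]
Since $\vartheta$ is convex, this relation may be differentiated, which gives the
claim for $\gamma=-\vartheta'$. The claim for the atom follows from (\ref{atom})
and $k\to2\kappa$.

2.~Let $u=\theta+by\to\infty$ and $k=\sqrt{2u}$. Then $-Q_-'(u)\sim2e^{-k}/k$
and $-Q_+'(u)\sim k^{-3}$, and (\ref{integral}) gives $A(u)=O(Q_-(u))=O(e^{-k})$.
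So the term $\ell^2e^{-u\ell}q_-(\ell)$ carries asymptotically all the mass of
(\ref{density}). Under this term, $kL$ has Laplace transform
$Q_-'(u+sk)/Q_-'(u)\to e^{-s}$.
\end{proof}

\begin{remark}{\em
In the original units, part 2 says that a type with a large $v_i$ sits in a
cluster of about $(r-1)C/\sqrt{2\beta v_i}$ types. The more severe the
congestion, the smaller the cluster. This complements the estimate $r-1$ of
\cite{LM}, which concerns integrated streaming and elastic traffic and rates
close to zero.}
\end{remark}

\begin{remark}{\em
Thm.\ \ref{circle} shows that, for fixed $\beta$, Thm.\ \ref{general} gives the
correct order in $C$ for the circle. We do not expect the exponent $1/2$ in
Corollary \ref{delay} to be sharp. Extrapolating Thm.\ \ref{airy} to the point
where the backlog is comparable with $C$ suggests that, without peak rates, a
very large circle holds of the order of $\epsilon^{-1/4}/(r-1)$ flows per
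resource. This lies outside the regime of fixed $\beta$, and we leave it as a
conjecture.}
\end{remark}

\appendix
\section{Appendix}

\subsection{Proofs related to Section 3}

\begin{proof}[Proof of Lemma \ref{static}]
We may assume that $t$ is large, since otherwise $z=g$ will do. Note that the
sum of $|a_j-a_{j'}|$ over the edges of the resource graph is at most $r^2T(a)$.

1.~As in \cite{PSST}, number the resources in depth-first order along a spanning
tree. Then $\sum_j|a_{j+1}-a_j|\le2r^2T(a)$. Summation by parts shows that
$t\mathscr K$ contains every vector with sum zero whose partial sums are at most
$t/(2r^2)$ in absolute value.

Write $g_j=W_j-W_{j-1}$ for a Brownian motion $W$. Let $\ell=\min\{N,\lfloor
t^2/(8r^4)\rfloor\}$, and cut $[0,N]$ into intervals with integer lengths
$p\in[\ell,2\ell]$. On each interval let $\tilde W$ interpolate $W$ linearly on
$R$ equal pieces, where $R$ is the least power of two for which $|W-\tilde
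W|\le\sqrt p$ throughout. The tail of the Brownian bridge gives
$\PP(R>R_0)\le2R_0e^{-2R_0}$ for powers of two $R_0$. The slope of $\tilde W$ is
at most $R/p$ times the oscillation of $W$ on the interval. So $z_j=\tilde
W_j-\tilde W_{j-1}$ satisfies $\E z_j^4\le c\ell^{-2}$. It is an odd function of
$W$, and $g-z\in t\mathscr K$ by construction.

2, 3.~Partition the grid into boxes with sides in $[\ell,2\ell]$, where $\ell\le
N^{1/d}$. In a box, let $\bar g$ be the average of $g$. Let $M$ be the least
constant with $\langle g-\bar g,a\rangle\le M\sum|a_j-a_{j'}|$ for all $a$, where
both sides are restricted to the box. Take $z=\bar g$ on the boxes with $M\le
t/r^2$, and $z=g$ on the others. Then $g-z\in t\mathscr K$, so
\[D(t)\le\ell^{-d}+\max_{\rm boxes}\sqrt{3\,\PP(M>t/r^2)}.\]

For $d\ge3$ we use the electrical flow with sources $g-\bar g$, as in \cite{HR}.
Its largest value on an edge bounds $M$. Expanding in the cosine eigenfunctions
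of the box shows that the flow on any edge is a centered Gaussian variable with
variance at most $c\,\ell^{2-d}\sum|p|^{-2}\le c$, the sum running over non-zero
$p\in\{0,\ldots,2\ell\}^d$. Hence $\PP(M>t/r^2)\le c\ell^de^{-t^2/c}$. Take
$\log\ell$ to be a small multiple of $t^2$, or $\ell=N^{1/d}$ if that is smaller.

For $d=2$, decomposing $a$ into level sets shows that $M$ is the maximum of
$|\sum_S(g_j-\bar g)|$ divided by the number of edges leaving $S$ within the box.
Here $S$ ranges over sets that fill at most half the box. For such sets this
number is at least $|\partial_{\mathbb Z^2}S|/c$, and $|S|\le
c\ell\,|\partial_{\mathbb Z^2}S|$. We now use \cite[Prop.\ 2.2 and (11)]{DW}, a
form of the matching theorem of Leighton and Shor \cite{LeS}. It gives, for
$\ell\ge2$ and $x>0$,
\[\PP\Big(\max_{S\subseteq[-\ell,\ell]^2}\frac{|\sum_Sg_j|}{|\partial_{\mathbb
Z^2}S|}>c(\log\ell)^{3/4}+x\Big)\le2e^{-x^2/2}.\]
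(It is stated for connected $S$, and extends by adding over components.) Since
$\ell\bar g$ has variance at most one, $\PP(M>t/r^2)\le ce^{-t^2/c}$ as long as
$\log\ell$ is at most a small multiple of $t^{4/3}$. Take the largest such
$\ell\le N^{1/d}$.

For an expander, truncate each $g_j$ at $\pm h_0t/(2r^2)$ and subtract the
average. The sum of the resulting vector over any $S$ is at most $t|\partial
S|/r^2$, so it lies in $t\mathscr K$. Its mean squared distance from $g$ is at
most $c(Ne^{-t^2/c}+1)$.
\end{proof}

\subsection{Proofs related to Section 4}

\begin{proof}[Proof of Lemmas \ref{limit} and \ref{product}]
We proceed in five steps.

\vb
(i) {\it Convergence of the maximum.} Identify $i\in B$ with the $i$-th interval
of a grid of mesh $1/(h^2C)$. On that interval let $y^C=hv^B_i$, and let $U^C$ be
linear with increment $(n_i-C)/(hC)$. By Donsker's theorem we may assume that
$U^C\to U$ uniformly, almost surely. Let $S_q=\{y^C>q\}$. Write $\#S$ for the
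number of components of $S$, and $U(S)$ for the sum of the increments of $U$ over
them. Then
\[G_B=\int_0^\infty\Big(\frac{U^C(S_q)-q|S_q|}{1+q/(hC)}-\#S_q\Big)dq .\]
Each $S_q$ maximizes the integrand over unions of grid intervals. Indeed, by
(\ref{kkt}), the term $n_i/(C+q/h)-1$ is at least $h(s_i-s_{i+1})$ on $S_q$ and
at most this elsewhere. Moreover $\sum_S(s_i-s_{i+1})\le\#S$, with equality for
$S=S_q$.

So each component $S$ of $S_q$ has $U^C(S)-q|S|\ge1$, and each interval $S$
between two components has $U^C(S)-q|S|\le-1$. By equicontinuity the components
have lengths bounded below. It follows that $y^C$ is bounded, and then that the
intervals between components have lengths bounded below. Call this random lower
bound $\ell_0$; it is uniform in $q$ and $C$. In particular $\TV(y^C)$ is
bounded.

Along a subsequence $y^C\to\mathsf y$ in $L^1$, and $\limsup G_B\le\mathsf
F(\mathsf y)$. Discretizing any competitor $y$ gives $\liminf G_B\ge\mathsf
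F(y)$. So $\mathsf y$ is a maximizer. It is unique by strict concavity, so the
whole sequence converges and $G_B\to\mathsf G$. Differentiating $\mathsf
F(x\mathsf y)$ at $x=1$ gives $\mathsf G=\frac12\int\mathsf y^2dt$.

\vb
(ii) {\it Finitely many jumps.} For almost every $q$, the set $\{\mathsf y>q\}$
maximizes $U(S)-q|S|-\#S$. So each of its endpoints is an extremum of $U_x-qx$
over all $x\in[0,K]$ at distance less than $\ell_0$. Cut $[0,K]$ at rational
points into intervals shorter than $\ell_0$. On each such interval, the convex
minorant of $U$ almost surely has infinite slopes at the ends, and its points of
contact accumulate only at the ends \cite{Groen}. The same holds for the concave
majorant. As $q$ ranges over a bounded set, only finitely many endpoints are
therefore possible, and $0$ and $K$ are not among them.

\vb
(iii) {\it Optimality conditions.} By concavity, a step function is the maximizer
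if and only if no first-order gain results from raising it on a subinterval of a
gap, or from raising or lowering it on a subinterval of a plateau. This gives the
following conditions.
\begin{itemize}
\item[(P)] On a plateau $[t,t']$ of height $y$ with jump signs $\sigma,\sigma'$,
the function $\mathsf s(x)=\sigma/2+y(x-t)-(U_x-U_t)$ stays in
$[-\frac12,\frac12]$ and ends at $\sigma'/2$.
\item[(G)] On a gap $[t,t']$, the path $U$ never rises by more than one. If $t>0$
then $U\le U_t$, and if $t'<K$ then $U\ge U_{t'}$. For an inner gap, also
$U_t-U_{t'}\ge1$.
\end{itemize}

(iv) {\it The density.} Let $p_t$ be the density of $U_t$. Define a measure
$\mathbf n^q$ on paths of duration $t$ as follows. The increment $x$ has density
$(x-qt)_+p_t(x)/t$, and given $x$, the path $U_s-qs$ is a three-dimensional
Bessel bridge starting from $0$. We use the decomposition at the minimum
\cite{Den,Imhof}, with the drift added by Girsanov's theorem. If $\tau$ minimizes
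$U_s-qs$ on a fixed interval, then $\tau$ and the paths before and after it have
joint law $2\,d\tau\,\mathbf n^q\otimes\mathbf n^q$. Here the path before $\tau$
is read backwards, with the corresponding change of signs. Maxima are symmetric.

We also need a consistency property. If $R$ is such a Bessel bridge from $0$ to
$x$ on $[0,t]$, then $R_s/s$, as a function of $1/s-1/t$, is a Bessel process
started at $x/t$. It stays above a level $c<x/t$ with probability $1-ct/x$, and
conditionally on this it is $c$ plus a Bessel process. So for $y\ge q$, the
restriction of $\mathbf n^q$ to paths above the line of slope $y$ is $\mathbf
n^y$.

Fix the number $p$ of jumps, their signs $\sigma_l$, and the positions of the
gaps in the sequence. Fix rational $q_1,\ldots,q_p$, and points
$0=u_0<u_1<\cdots<u_p=K$ of which the inner ones are rational. Consider the step
functions whose $l$-th jump occurs at a time $t_l\in(u_{l-1},u_l)$ and crosses the
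level $q_l$. Countably many such classes cover all non-zero step functions, so it
suffices to find the density on one of them. Conditions (P) and (G) imply that
$t_l$ minimizes $\sigma_l(U_s-q_ls)$ on $[u_{l-1},u_l]$. We apply the
decomposition independently on these $p$ intervals. The law then factorizes over
the pieces $[t_l,t_{l+1}]$, each made of two halves that meet at $u_l$. We assign
a factor $2$ to each of these pieces, and the remaining factor $2$ to an outer
gap. The conditions (P) and (G) concern one piece at a time. By consistency, once
they are imposed we may replace $q_l$ and $q_{l+1}$ by the height of the piece.

Consider a plateau of length $\ell$. The increment of $U$ over it is
$y\ell+(\sigma-\sigma')/2$, so passing from the increment to $y$ gives a factor
$\ell$. Removing the drift of $U_s-ys$ gives the factor
\[\exp\big(-(y+b)(\sigma-\sigma')/2-(y+b)^2\ell/2\big).\]
Let $\mathsf p_t(x,x')=2\sum_j\sin(j\pi x)\sin(j\pi x')e^{-j^2\pi^2t/2}$ be the
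transition density of Brownian motion killed outside $(0,1)$. For a half that
stays in the strip, the density of its free end is one half of the inward
derivative of $\mathsf p_t$ at the boundary point where it starts. We integrate
over the position at $u_l$ and include the factor $2$. The result is one half of
the inward derivative of $\mathsf p_\ell$ in both variables, which is
$q_{\sigma\sigma'}(\ell)$. Multiplying by the share $e^{y^2\ell/2}$ of
$e^{\mathsf G}$ gives the factor in Lemma \ref{product}.

Consider an inner gap $[t,t']$, and let $X=U_t-U$, which has drift $b$. Since
$xp(x)/s$ is a first-passage density when $p$ is the density of the increment
over time $s$, the backward half describes a path stopped on first reaching a
level, with Lebesgue measure on that level. So the gap is a path of $X$ under
$2\mathbf n^0$, stopped on first reaching a level $x\ge1$ and required never to
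fall by more than one, with $x$ integrated out. Discount at rate $u-b^2/2$. By
the two-sided exit formula, reaching level one contributes $e^bk/\sinh k$. Going
on to $x$ without such a fall contributes $\exp(-(x-1)(k\coth k-b))$
\cite{Taylor}. Integration over $x$ gives $e^b/H(u)$. For an outer gap only a
factor of the second kind is present, and its integral is finite. This proves
Lemma \ref{product}.

The same description shows that almost surely $|\mathsf s|<\frac12$ in the
interior of each plateau, and that the inequalities in (G) are strict, apart from
the trivial equalities at the ends.

\vb
(v) {\it Convergence of the plateaus.} By (i), along a subsequence the endpoints
of $\{y^C>0\}$ converge. The limit set maximizes $U(S)-\#S$ and contains
$\{\mathsf y>0\}$. Strictness in (G) means that adding any interval inside a gap
lowers this value, so the two sets agree. In particular, $y^C$ eventually
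vanishes at each interior point of a gap.

Let $[t,t']$ be a plateau of $\mathsf y$. Then $y^C$ has a jump of sign $\sigma$
at a time tending to $t$, and is positive from there up to any fixed $x<t'$. On
this stretch (\ref{kkt}) reads
\[ds^C=\frac{y^C\,dx-dU^C}{1+y^C/(hC)}.\]
As $y^C$ is bounded in variation, $s^C\to\mathsf s$ uniformly on compact subsets
of $(t,t')$. On such a subset we eventually have $|s^C|<\frac12$, so $y^C$ is
constant there. Adjacent pieces of $\mathsf y$ have different heights, so both
the height and the length of this constant stretch converge.
\end{proof}

\end{document}
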